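\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\tO{\tilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Testing for a Latent Process in Binomial Time Series:\\
An Elementary Proof of the Chi-Squared Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score test of Dunsmuir and He for a latent process in a binomial time
series regression is considered, and a short, complete proof of its
$\chi^2(1)$ null limit is given. The estimated regression parameter is removed
by one Taylor expansion of a corrected score. What remains is cut into
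independent blocks. No limit law or linear expansion for the estimator, no
martingale limit theorem and no convergence of variances is needed. The
argument covers the exact, asymptotic and estimated variance as denominator.
One degenerate binary case, in which the asymptotic variance is zero, has to be
excluded from the original statement. This case is identified and settled
separately.
\end{abstract}

\section{Introduction}

This paper is concerned with the main theorem of \citet[Theorem 4]{DH}, which
says that the score statistic for detecting a latent process in a binomial time
series is asymptotically $\chi^2(1)$ when no such process is present. The proof
outlined there first takes the asymptotic normality and linear expansion of the
generalized linear model (GLM) estimate from \citet{DHb}, where they come from
a functional limit theorem. It then expands the two components of the score
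separately, and ends with the central limit theorem for martingale arrays
\citep{HH}, for which convergence of the conditional variances has to be
checked. Scores of the same form were studied for mixed models by \citet{CJ}
and \citet{Lin}. The closest general limit theorems are those of \citet{KP},
who develop a martingale based central limit theorem for linear-quadratic
forms, and \citet{ZZ}, who assume a linear expansion of the estimator and prove
an invariance principle for quadratic forms.

Under the null hypothesis the observations are independent and bounded, and we
show that two textbook facts about sums of such variables are enough. We add to
the score a term that vanishes at the GLM estimate and makes the score nearly
flat in the regression parameter. A crude bound on the estimation error is then
all that is required. Next we delete the products of residuals that cross from
one block of time to another, which leaves a sum of independent variables.
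These devices are classical. The correction is that of the $C(\alpha)$ tests of
\citet{Ney}, applied to heterogeneity by \citet{Gu}. The estimate is located by
concavity as in \citet{FK}. Blocking goes back to \citet{Ber}; for quadratic
forms compare \citet{Whi}. Our contribution is the resulting short proof,
together with an exact description of the case in which the variance vanishes.

In the model, given a latent process $\{\alpha_t\}$, the counts
$y_1,\ldots,y_n$ are independent and
\[
y_t\sim B\bigl(m_t,\dot b(x_t^\T\beta+\alpha_t)\bigr),\qquad b(w)=\log(1+e^w).
\]
The regressors $x_t\in\R^r$ may depend on $n$. The latent process is stationary
Gaussian with mean zero and covariance $\tau R(d;\psi)$ at lag $d$, where
$R(0;\psi)=1$. Throughout, $H_0:\tau=0$ holds, $\beta_0$ is the true regression
parameter, $\psi$ is fixed, and we write $R(d)=R(|d|;\psi)$.

Section 2 sets out notation for GLM estimation. Section 3 defines the statistic
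and states the results, Section 4 gives two examples and Section 5 concludes.
Full proofs are in the Appendix.

\section{Estimation under the Null Hypothesis}

Let $a(x,\beta)=\frac12-\dot b(x^\T\beta)$, and define the following functions
of $\beta$:
\[
\pi_t=\dot b(x_t^\T\beta),\quad a_t=\tfrac12-\pi_t,\quad v_t=\pi_t(1-\pi_t),
\quad \sigma_t^2=m_tv_t,\quad e_t=y_t-m_t\pi_t .
\]
Their gradients satisfy
\begin{equation}\label{eq:grad}
\nabla e_t=-\sigma_t^2x_t,\qquad \nabla\sigma_t^2=2a_t\sigma_t^2x_t .
\end{equation}
Up to a constant, the GLM log-likelihood is
$l(\beta)=\sum_t\{y_tx_t^\T\beta-m_tb(x_t^\T\beta)\}$, and
\[
\nabla l=\sum_{t=1}^n e_tx_t,\qquad -\nabla^2l=nI_n,\qquad
I_n=\frac1n\sum_{t=1}^n\sigma_t^2x_tx_t^\T .
\]
Thus $l$ is strictly concave when the regressors span $\R^r$. Its maximiser is
denoted by $\hat\beta$. On samples for which there is no maximiser, $\hat\beta$
may be given any value.

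\section{Score Tests}

\subsection{The Score and its Variance}

The score for $\tau$ at $\tau=0$ is
\[
S(\beta)=\frac12\sum_{s,t=1}^nR(t-s)e_se_t-\frac12\sum_{t=1}^n\sigma_t^2 .
\]
The variance function used by \citet{DH} is
$V_n(\beta)=K_n-J_n^\T I_n^{-1}J_n+V_{n,2}$, where
\[
K_n=\frac1{4n}\sum_t\sigma_t^2\Bigl\{1+\Bigl(2-\frac6{m_t}\Bigr)\sigma_t^2\Bigr\},
\quad J_n=-\frac1n\sum_t\sigma_t^2a_tx_t,\quad
V_{n,2}=\frac1n\sum_{s<t}R(t-s)^2\sigma_s^2\sigma_t^2 .
\]
Since $a_t^2=\frac14-v_t$, we have
$nK_n=\sum_t\{\binom{m_t}2v_t^2+\sigma_t^2a_t^2\}$. Hence, for every $\beta$,
\begin{equation}\label{eq:V}
nV_n=\min_{\gamma\in\R^r}\sum_t\sigma_t^2(a_t+\gamma^\T x_t)^2
+\sum_t\binom{m_t}2v_t^2+\sum_{s<t}R(t-s)^2\sigma_s^2\sigma_t^2 ,
\end{equation}
with the minimum attained at $\gamma=I_n^{-1}J_n$. The test statistic is
\begin{equation}\label{eq:Q}
\hat Q_\tau(\psi)=S(\hat\beta)^2/D_n,\qquad
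D_n=\Var S(\hat\beta),\quad nV_n(\beta_0)\quad\text{or}\quad nV_n(\hat\beta).
\end{equation}
In \citet{DH} the first denominator appears in the definition of the statistic,
the second in the proof and the third in applications. We treat all three. From
now on an omitted argument means $\beta_0$.

\subsection{Null Distribution of the Test for a Latent Process}

We use the three conditions of \citet{DH}.

\begin{condition}\label{c:m}
The numbers of trials satisfy $1\le m_t\le M$. Either (a) they form a
stationary strongly mixing process, independent of the regressors, with
summable mixing coefficients and $\kappa_j=P(m_t=j)$, or (b) each value $j$ has
a limiting frequency $\kappa_j$. In both cases $\kappa_M>0$.
\end{condition}

\begin{condition}\label{c:x}
Either (a) $x_t=h(t/n)$ with $h:[0,1]\to\R^r$ piecewise continuous, or (b)
$\{x_t\}$ is a trajectory of a stationary process $\{X_t\}$ such that
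$E\exp(s^\T X_t)<\infty$ for every $s\in\R^r$.
\end{condition}

\begin{condition}\label{c:r}
The vectors $x_1,\ldots,x_n$ span $\R^r$ for all large $n$.
\end{condition}

A piecewise continuous function is taken to have finitely many jumps and to be
continuous from at least one side at every point, so that Condition \ref{c:r}
cannot be met through isolated values of $h$. Probabilities and variances are
conditional on the design $\{m_t,x_t\}$. If the design is random, the results
hold for almost every realisation, and the limit laws then hold unconditionally
by dominated convergence.

Let $\X$ be the set of all values taken by the regressors. Say that $f$ is
\emph{linear on} $\X$ if $f(x)=c^\T x$ on $\X$ for some $c$. Call the model
\emph{degenerate} if
\[
M=1,\qquad R(d)=0\ \text{ for all } d\ge1,\qquad\text{and}\qquad
a(\cdot,\beta_0)\ \text{is linear on }\X .
\]
In that case \eqref{eq:V} gives $V_n(\beta_0)=0$ for every $n$. The original
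proof excludes this tacitly when it divides by the limiting variance, and
Proposition \ref{p:deg} shows that the exclusion is necessary.

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:m} to \ref{c:r}, $H_0:\tau=0$ and
$\sum_{d\ge1}|R(d)|<\infty$. Unless the model is degenerate,
$\hat Q_\tau(\psi)\to\chi^2(1)$ in distribution for each of the three
denominators in \eqref{eq:Q}.
\end{theorem}

The conditions enter only through the following bounds.

\begin{lemma}\label{l:design}
Under Conditions \ref{c:m} to \ref{c:r}:
\begin{enumerate}
\item[(a)] $\sum_te^{|x_t|}=O(n)$, and so $\max_t|x_t|=O(\log n)$;
\item[(b)] $I_n^{-1}=O(1)$, and
$\liminf n^{-1}\min_\gamma\sum_t\sigma_t^2\{f(x_t)+\gamma^\T x_t\}^2>0$ for
every continuous $f$ that is not linear on $\X$;
\item[(c)] $\liminf V_n>0$ unless the model is degenerate.
\end{enumerate}
\end{lemma}

The proof of the theorem works with the corrected score
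\begin{equation}\label{eq:T}
T(\beta)=S(\beta)+\gamma_n^\T\nabla l(\beta),\qquad
\gamma_n=I_n(\beta_0)^{-1}J_n(\beta_0).
\end{equation}
It equals $S$ at the maximiser of $l$, and its gradient at $\beta_0$ has mean
zero. Consequently $S(\hat\beta)$ and $T(\beta_0)$ differ in mean square by at
most a power of $\log n$. The variable $T(\beta_0)$ is a sum of uncorrelated
terms, and only a vanishing share of its variance comes from terms that link
different blocks. (It is the variable $S_\tau^\dag$ of \citet{DH}, where the
correction is printed with a minus sign. The plus sign is the one that gives
variance $nV_n$.)

\subsection{The Degenerate Binary Case}

The next result is not used in proving Theorem \ref{t:main}. It shows that the
theorem is false in the excluded case for the first two denominators, and that
the third version keeps its limit whenever it is defined.

\begin{proposition}\label{p:deg}
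Assume Conditions \ref{c:m} to \ref{c:r} and $H_0:\tau=0$, and let the model be
degenerate. Then there is no non-random sequence $D_n>0$ for which
$S(\hat\beta)^2/D_n\to\chi^2(1)$ in distribution. Moreover:
\begin{enumerate}
\item[(a)] if $a(\cdot,\beta)$ is linear on $\X$ for every $\beta$, then
$S(\hat\beta)=V_n(\hat\beta)=0$ whenever $l$ has a maximiser;
\item[(b)] otherwise $S(\hat\beta)^2/\{nV_n(\hat\beta)\}\to\chi^2(1)$ in
distribution.
\end{enumerate}
\end{proposition}

\section{Applications}

Only binary series tested against an uncorrelated latent process can be
degenerate, so both examples take $M=1$ and $R(d)=0$ for $d\ge1$.

\medskip
\centerline{\textbf{\textit{Example 1: Constant Mean}}}
\smallskip

Let $x_t=1$. Conditions \ref{c:m} to \ref{c:r} hold, but
$S(\hat\beta)=(\frac12-\bar y)\sum_t(y_t-\bar y)=0$ whenever $0<\bar y<1$. This
is case (a) of Proposition \ref{p:deg}, and the simplest reason why some
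exclusion is needed.

\medskip
\centerline{\textbf{\textit{Example 2: Linear Trend}}}
\smallskip

Let $x_t=(1,t/n)^\T$, the design simulated by \citet{DH}. The logistic function
is not affine on any interval, so Theorem \ref{t:main} applies if the true
slope is not zero. If it is zero, the model is degenerate, and Proposition
\ref{p:deg}(b) shows that the statistic computed in practice still has the
$\chi^2(1)$ limit.

\section{Conclusions}

The null limit of the latent process score test follows from Hoeffding's
inequality, Taylor's theorem and the central limit theorem for independent
bounded variables. The GLM estimate only has to be located to within a
logarithmic factor of $n^{-1/2}$, and the quantities $I_n$, $J_n$, $K_n$ and
$V_n$ are never required to converge. We have not considered the supremum of
the statistic over $\psi$, or the second stage test of \citet{DH}, which uses a
different estimator.

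\section{Appendix}

We use two standard facts about independent centred variables
$\xi_1,\ldots,\xi_N$ with $|\xi_i|\le B$. The first is the inequality of
\citet{Hoe}: $P(|\sum\xi_i|>u)\le2\exp\{-u^2/(2NB^2)\}$ for $u>0$. The second
is a case of Lyapunov's theorem for triangular arrays
\citep[Theorem 27.3]{Bil}: if $s^2=\Var\sum\xi_i$ and $B/s\to0$, then
$s^{-1}\sum\xi_i\to N(0,1)$ in distribution.

\bigskip
\centerline{\textit{Proof of Theorem \ref{t:main}}}
\medskip

Write $\tO(u_n)$ for a quantity bounded, for large $n$, by $Cu_n(\log n)^C$,
where $C$ does not depend on $n$, $t$ or the responses. The function $\dot b$
and each of its derivatives are bounded. So by Lemma \ref{l:design}(a), the
functions $e_t(\beta)$, $a_t(\beta)$, $\sigma_t^2(\beta)$ and their derivatives
of any fixed order are $\tO(1)$, uniformly in $\beta$. Since
$\sum|R(d)|<\infty$ and, by Lemma \ref{l:design}(b), $\gamma_n=\tO(1)$, the
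same is true of the functions
\begin{equation}\label{eq:smooth}
n^{-1}S,\quad n^{-1}T,\quad I_n,\quad J_n,\quad K_n,\quad V_{n,2}.
\end{equation}

\medskip\noindent\emph{Step 1: removing the estimate.}
Put $z_t=\sum_sR(t-s)\sigma_s^2x_s=O(\log n)$. By \eqref{eq:grad} and
\eqref{eq:T},
\[
\nabla T(\beta_0)=-\sum_te_tz_t+nJ_n-nI_n\gamma_n=-\sum_te_tz_t .
\]
Let $G$ be the event that this vector and $\nabla l(\beta_0)=\sum_te_tx_t$ both
have length at most $n^{1/2}\log^2n$. Hoeffding's inequality, applied to each
coordinate, gives $P(G^c)\le4r\exp(-c\log^2n)=O(n^{-2})$, where $c$ denotes a
positive constant.

On $G$, for all $\delta$ with $|\delta|=n^{-1/2}\log^3n$, Taylor's theorem and
Lemma \ref{l:design}(b) give
\[
l(\beta_0+\delta)-l(\beta_0)
=\delta^\T\nabla l(\beta_0)-\tfrac n2\delta^\T I_n\delta+\tO(n|\delta|^3)
\le\log^5n-c\log^6n+o(1)<0
\]
for large $n$. By concavity, $l$ has its maximiser inside this sphere. So on
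$G$ we have $\nabla l(\hat\beta)=0$ and $\hat\beta-\beta_0=\tO(n^{-1/2})$, and
therefore
\[
S(\hat\beta)=T(\hat\beta)
=T(\beta_0)+(\hat\beta-\beta_0)^\T\nabla T(\beta_0)
+\tO(n|\hat\beta-\beta_0|^2)=T(\beta_0)+\tO(1).
\]
Off $G$, both $S(\hat\beta)$ and $T(\beta_0)$ are $\tO(n)$. Hence
\begin{equation}\label{eq:L2}
E\{S(\hat\beta)-T(\beta_0)\}^2=\tO(1).
\end{equation}

\medskip\noindent\emph{Step 2: independent blocks.}
Write $e_t=\sum_{i=1}^{m_t}\varepsilon_{ti}$, where the $\varepsilon_{ti}$ are
independent centred Bernoulli variables. They satisfy
$\varepsilon_{ti}^2=v_t+2a_t\varepsilon_{ti}$, so
\begin{equation}\label{eq:orth}
T(\beta_0)=\sum_t(a_t+\gamma_n^\T x_t)e_t
+\sum_t\sum_{i<j}\varepsilon_{ti}\varepsilon_{tj}
+\sum_{s<t}R(t-s)e_se_t .
\end{equation}
All the terms are centred and mutually uncorrelated. Adding their variances
gives \eqref{eq:V}, so $\Var T(\beta_0)=nV_n$. By Lemma \ref{l:design}(c),
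$nV_n\ge cn$ for large $n$.

Cut $1,\ldots,n$ into consecutive blocks of length $\ell=\lceil\log n\rceil$,
the last possibly shorter. Delete from \eqref{eq:orth} the terms with $s$ and
$t$ in different blocks. There are fewer than $n/\ell$ cuts, so at most
$n\min(1,d/\ell)$ terms of lag $d$ are deleted. The deleted part therefore has
variance at most
\[
M^2n\sum_{d\ge1}R(d)^2\min(1,d/\ell)=o(n),
\]
by dominated convergence. The remaining terms form one sum for each block.
These sums are independent, centred and $\tO(1)$, and their total variance is
$nV_n-o(n)$. Lyapunov's theorem and \eqref{eq:L2} give
\[
S(\hat\beta)/(nV_n)^{1/2}\to N(0,1)\quad\text{in distribution},
\]
which is the theorem for $D_n=nV_n(\beta_0)$.

\medskip\noindent\emph{Step 3: the other denominators.}
By \eqref{eq:L2}, the standard deviation of $S(\hat\beta)$ is
$(nV_n)^{1/2}+\tO(1)$. By \eqref{eq:smooth} and $I_n^{-1}=O(1)$, on $G$ we have
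$V_n(\hat\beta)=V_n+\tO(n^{-1/2})$. As $V_n\ge c$, the ratio of either
denominator to $nV_n$ tends to one in probability. \qed

\bigskip
\centerline{\textit{Proof of Lemma \ref{l:design}}}
\medskip

For random designs we use Birkhoff's theorem: the averages of an integrable
stationary sequence converge almost surely to its conditional mean given the
invariant $\sigma$-field $\mathcal I$.

(a) Under Condition \ref{c:x}(a) the regressors are bounded. Under Condition
\ref{c:x}(b), apply Birkhoff's theorem to
$e^{|X_t|}\le\sum_{s\in\{-1,1\}^r}\exp(s^\T X_t)$.

(b) Every open set $B$ that meets $\X$ is visited by $x_1,\ldots,x_n$ with
frequency bounded away from zero for large $n$. Under Condition \ref{c:x}(a)
this holds because $h^{-1}(B)$ contains an interval. Under Condition
\ref{c:x}(b) it suffices to take $B$ in a countable base. The frequency then
tends to $p_B=P(X_t\in B\mid\mathcal I)$, and
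$P(X_t\in B,\ p_B=0)=E(p_B1_{\{p_B=0\}})=0$ for every $t$.

Let $g(x)=x$ or $g(x)=(x^\T,f(x))^\T$. In each case the vectors $g(x)$,
$x\in\X$, span the whole space. Both assertions follow if
$n^{-1}\sum_t\sigma_t^2\{u^\T g(x_t)\}^2$ is bounded away from zero for unit
vectors $u$ and large $n$. If it is not, it tends to zero along a subsequence
with $u=u_n\to u_*$. Choose $z\in\X$ with $u_*^\T g(z)\ne0$. On a small ball
about $z$, the function $\ddot b(x^\T\beta_0)\{u_n^\T g(x)\}^2$ is bounded away
from zero for large $n$. This ball is visited with positive frequency, a
contradiction.

(c) By (a), for each $\eta>0$ there is a $c>0$ such that $v_t\ge c$ for all but
$\eta n$ values of $t$. If $R(d)\ne0$ for some $d\ge1$, take $\eta=1/4$. The
third sum in \eqref{eq:V} is then at least $R(d)^2c^2(n/2-d)$. If $M\ge2$, take
$\eta=\kappa_M/2$. The value $m_t=M$ has limiting frequency $\kappa_M$ (a
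stationary strongly mixing process is ergodic), so the second sum is at least
$c^2n\{\kappa_M/2-o(1)\}$. In the remaining non-degenerate case, (b) with
$f=a(\cdot,\beta_0)$ bounds the first sum from below. \qed

\bigskip
\centerline{\textit{Proof of Proposition \ref{p:deg}}}
\medskip

Here $S(\beta)=\sum_ta_t(\beta)e_t(\beta)$, and only the first sum in
\eqref{eq:V} is present. Step 1 above did not use non-degeneracy, so its
conclusions hold. Part (a) follows from $\sum_te_t(\hat\beta)x_t=0$ and
\eqref{eq:V}. In that case $S(\hat\beta)=0$ on $G$, so no $D_n$ gives a
$\chi^2(1)$ limit.

For (b), let $f_j(x)=\partial_\beta^j\,a(x,\beta_0)/j!$ for each multi-index
$j$. Then $|f_j(x)|\le C_j|x|^{|j|}$. A function $f$ is linear on $\X$ exactly
when $\sum_ic_if(x^{(i)})=0$ for every finite relation $\sum_ic_ix^{(i)}=0$
among points of $\X$. Hence, for some such relation, the real analytic function
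$\beta\mapsto\sum_ic_ia(x^{(i)},\beta)$ is not identically zero, and so some
$f_j$ is not linear on $\X$. Let $k$ be the least order $|j|$ at which this
happens. Degeneracy means that $k\ge1$.

For a function $f$ define its weighted least squares residuals by
\[
f^\perp_t=f(x_t)-x_t^\T(nI_n)^{-1}\sum_s\sigma_s^2x_sf(x_s).
\]
They vanish if $f$ is linear on $\X$, they satisfy
$\sum_t\sigma_t^2x_tf_t^\perp=0$, and they are $\tO(\max_s|f(x_s)|)$. Put
\[
u=n^{1/2}(\hat\beta-\beta_0),\qquad U=n^{-1/2}\sum_te_tx_t,\qquad
\zeta_j=n^{-1/2}\sum_tf_{j,t}^\perp e_t .
\]
Then $\Cov(U,\zeta_j)=0$, and $U$ and $\zeta_j$ have bounded variances by Lemma
\ref{l:design}(a). On $G$ we have $u=\tO(1)$. With $\hat a=a(\cdot,\hat\beta)$,
Taylor's theorem gives, on $G$,
\begin{align*}
e_t(\hat\beta)&=e_t-n^{-1/2}\sigma_t^2x_t^\T u+\tO(n^{-1}),\\
n^{k/2}\hat a_t^\perp&=\sum_{|j|=k}u^jf_{j,t}^\perp
+n^{-1/2}\sum_{|j|=k+1}u^jf_{j,t}^\perp+\tO(n^{-1}).
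\end{align*}
The likelihood equation now yields $u=I_n^{-1}U+o_p(1)$ and
$S(\hat\beta)=\sum_t\hat a_t^\perp e_t(\hat\beta)$. Since $\log\ddot b$ is
Lipschitz, $\sigma_t^2(\hat\beta)/\sigma_t^2\to1$ uniformly in $t$ on $G$, so
\eqref{eq:V} gives
$nV_n(\hat\beta)=\{1+o(1)\}\sum_t\sigma_t^2(\hat a_t^\perp)^2$. Substituting
the two expansions,
\[
n^{(k-1)/2}S(\hat\beta)=\sum_{|j|=k}u^j\zeta_j+o_p(1),\qquad
n^kV_n(\hat\beta)=\sum_{|i|=|j|=k}u^{i+j}\Cov(\zeta_i,\zeta_j)+o_p(1).
\]

Every subsequence has a further subsequence along which $I_n\to I$ and the
covariance matrix of $\zeta=(\zeta_j)_{|j|=k}$ tends to some $\Gamma$. By Lemma
\ref{l:design}(b), $I$ is positive definite and $\Gamma\ne0$. Lyapunov's
theorem, applied to linear combinations of $U$ and $\zeta$, shows that
$(u,\zeta)$ converges in distribution to a pair of independent vectors
$u_*\sim N(0,I^{-1})$ and $\zeta_*\sim N(0,\Gamma)$. The polynomial
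$p(w)=|\Gamma^{1/2}(w^j)_{|j|=k}|^2$ is not zero, because distinct monomials
are linearly independent. So $W=p(u_*)>0$ almost surely, and
\[
\bigl(n^{k-1}S(\hat\beta)^2,\ n^kV_n(\hat\beta)\bigr)\to(WZ^2,\ W)
\quad\text{in distribution},
\]
where $Z\sim N(0,1)$ is independent of $W$. The ratio tends to $Z^2$ along
every such subsequence, which proves (b).

Finally, suppose that a non-random $D_n$ gave a $\chi^2(1)$ limit. Both $WZ^2$
and $Z^2$ take values in $(0,\infty)$, so $n^{1-k}/D_n$ would have a limit
point $c\in(0,\infty)$ along the subsequence, with $cWZ^2\sim\chi^2(1)$.
Comparing the first two moments gives $E(cW)=E\{(cW)^2\}=1$, so $W$ is
constant. This is impossible, since $p$ is a non-zero homogeneous polynomial of
degree $2k\ge2$. \qed

\end{document}
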